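# Adaptive Sampling Nearly Matches the Oracle Allocation for Every Estimable Function of Bandit Means

Claude

*Autonomous unpublished manuscript*

**Abstract.** A known function $f$ is to be evaluated at an unknown point $\mu\in\mathbb R^n$ whose coordinates are observed with Gaussian noise. An oracle that knows $\mu$ can choose the allocation of samples, and the unbiased estimator, with the least variance at $\mu$. We show that this knowledge is worth at most a polylogarithmic factor. For every $f$ that has an unbiased estimator of finite variance, one adaptive algorithm matches the oracle's variance at every $\mu$ using $O(\log^4 n)$ times as many samples. The guarantee holds at every budget $B\ge n$ and contains no smoothness constant and no burn-in term. For polynomials of degree $d$ the factor is $O(d^3)$, independent of $n$. We also give a fixed-confidence stopping rule and, for polynomials, a local lower bound against all adaptive algorithms that matches up to $\mathrm{poly}(d)$.

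## 1 Introduction

The best way to divide a sampling budget usually depends on the parameters being measured. This circularity is an old difficulty in experimental design (Chernoff, 1953). Baharav, Cheng, Pilanci and Tse (2022) posed it as a bandit problem: pulling arm $i$ returns a noisy copy of $\mu_i$, and the goal is to estimate $f(\mu)$. Applications include system reliability, stratified integration and norms of matrix-vector products.

Their solution linearizes $f$. It samples uniformly until the linearization is accurate, and then samples in proportion to the partial derivatives. If $\nabla f$ is $L$-Lipschitz, this attains error $\varepsilon$ with probability $1-\delta$ after

$$O\!\left(\frac{\|\nabla f(\mu)\|_1^2\log(1/\delta)}{\varepsilon^2}+\frac{n^2L\log(n/\delta)}{\varepsilon}\right)\tag{1}$$

pulls. The first term is what an oracle pays as $\varepsilon\to0$. The second is a burn-in, and in high dimension it can exceed the first by any amount.

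At finite accuracy, the best allocation depends on the derivatives of all orders at $\mu$. Each of these is again a nonlinear function of $\mu$, and estimating it well requires another unknown allocation. Can the oracle still be matched?

We show that it can, up to $O(\log^4n)$, for every function for which the oracle's variance is finite. The proof has two ingredients.

1. Reverse hypercontractivity gives an upper confidence bound for every Taylor coefficient of $f$ at $\mu$, with no loss in the dimension or the degree. A pilot sample therefore controls the variance of all nearby allocations simultaneously.
2. The variance is log-convex in the logarithms of the sample sizes. So $O(\log^2n)$ local improvements reach the global optimum.

### 1.1 Outline

Section 2 reviews earlier work and Section 3 defines the oracle. Section 4 gives the algorithm and the main theorem. Section 5 treats stopping, other noise models and the lower bound. Section 6 works out examples and Section 7 concludes. Proofs are in the appendices.

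## 2 Related work

### 2.1 Adaptive Neyman allocation

For linear functions with unknown noise variances, finite-sample comparisons with the oracle allocation are well developed (Carpentier et al., 2015; Zhao, 2023; see also Antos et al., 2010). For nonlinear functions, the sequential analysis literature treats products and low-dimensional polynomials, asymptotically or under a prior (Page, 1990; Hardwick and Stout, 1996).

The closest work is Baharav et al. (2022). Besides (1), they prove a sharper bound for $\|\mu\|_2^2$ by removing its bias, and they ask which other functions allow improved rates. Their lower bound covers linear functions and static allocations. We know of no earlier multiplicative comparison with the oracle that covers general nonlinear functions.

### 2.2 Functionals of many means

Lee and Valiant (2021) and Wang et al. (2022) determine adaptive rates for particular symmetric functionals. Chen et al. (2017) treat general identification problems with an overhead polynomial in $n$. Koltchinskii and Zhilova (2021) give minimax rates for smooth functionals under a fixed design. Bravyi et al. (2021) give worst-case bounds for adaptively evaluating the polynomials that arise from quantum algorithms.

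### 2.3 Tools

The variance formula in Section 3 is the classical bound of Bhattacharyya (1946). Adding imaginary noise to remove bias is also known (Stefanski et al., 2005). Our confidence bounds rest on Borell (1982). Convergence by minimizing over boxes in logarithmic coordinates is borrowed from matrix scaling (Cohen et al., 2017). Our variant for polynomials works down from the top degree, like the Nisan–Smolensky argument for decision trees (see Buhrman and de Wolf, 2002).

## 3 Problem Formulation

A pull of arm $i\in[n]$ returns an independent $\mathcal N(\mu_i,1)$ sample. An *allocation* is a vector $\lambda\in(0,\infty)^n$, with cost $|\lambda|=\sum_i\lambda_i$. Arithmetic and inequalities on vectors are coordinatewise. We use multi-index notation $\alpha!$, $|\alpha|$, $\lambda^\alpha$, $\partial^\alpha$. Constants in $O(\cdot)$ are absolute.

For an entire function $f$ and $x\in\mathbb C^n$, define

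$$V(\lambda;x)=\sum_{\alpha\ne0}\frac{|\partial^\alpha f(x)|^2}{\alpha!\,\lambda^\alpha}\in[0,\infty],\qquad V(\lambda)=V(\lambda;\mu).$$

**Lemma 1** (classical). *Let $f:\mathbb R^n\to\mathbb R$ be arbitrary, and pull each arm $i$ a fixed number $T_i\ge1$ of times. Suppose an estimator is unbiased for $f$ on $\mathbb R^n$ and has finite variance at $\mu$. Then $f$ extends to an entire function on $\mathbb C^n$, and the least variance at $\mu$ among such estimators is $V(T)$.*

We may therefore assume that $f$ is entire. Allowing the oracle fractional allocations only strengthens it, so we define its variance and its sample complexity by

$$V^*(B)=\inf_{|\lambda|\le B}V(\lambda),\qquad T^*=\max\big\{n,\ \inf\{|\lambda|:V(\lambda)\le\varepsilon^2\}\big\}.$$

Both depend on $\mu$. A function that is not entire can be replaced by any fixed entire approximation, as in Section 6.

Some restriction on the oracle is necessary, since otherwise it would output $f(\mu)$. Restricting it only to the plug-in estimator is not enough. For $f(x)=\min\{3\varepsilon,\max_ix_i\}$ and $\mu=3\varepsilon e_k$, a plug-in oracle needs $n+O(\varepsilon^{-2})$ pulls. An algorithm that does not know $k$ must distinguish $3\varepsilon e_k$ from $0$, which takes $\Omega(n\varepsilon^{-2})$ pulls for some $k$ by the standard change of measure.

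## 4 Adaptive Sampling Scheme

Let $Z_v\in\mathbb C^n$ have independent circular complex Gaussian coordinates with $\mathbb E|Z_{v,i}|^2=v_i$. For an entire function $g$, Parseval's identity on tori gives

$$N_g(v;x):=\mathbb E|g(x+Z_v)|^2=\sum_\alpha\frac{v^\alpha}{\alpha!}|\partial^\alpha g(x)|^2.\tag{2}$$

We also allow $g=(g_k)$ to be a sequence of entire functions, with $|g|^2=\sum_k|g_k|^2$.

To draw a **pilot at precision $\Lambda$**, pull each arm $2\lceil\Lambda_i\rceil$ times. Let $a_i$ and $b_i$ be the averages of the two halves, and set

$$\tilde\mu_i=\frac{a_i+b_i}{2}+\sqrt{-1}\,\frac{a_i-b_i}{2}.$$

Then $\tilde\mu$ has the law of $\mu+Z_t$ for some $t\le1/\Lambda$. The pilot costs at most $2(|\Lambda|+n)$ pulls. Every pilot uses fresh samples, and we need only the following properties.

**Lemma 2.** *Let $\tilde\mu$ be a pilot at precision $\Lambda$, and let $g$ be an entire function or a sequence of them.*

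*(a) $\mathbb EN_g(s;\tilde\mu)\le N_g(s+1/\Lambda;\mu)$ for all $s\ge0$. If $N_g(1/\Lambda;\mu)<\infty$, then $\mathbb Eg(\tilde\mu)=g(\mu)$.*

*(b) If $p\ge1$ and $s\ge3p/\Lambda$, then for every $A>0$,*
$$\mathbb P\big(|g(\mu)|^2>A\,N_g(s;\tilde\mu)\big)\le A^{-p}.$$

*(c) The coordinates of $\tilde\mu$ are independent, and $\mathbb Ee^{c|\tilde\mu_i-\mu_i|^2}\le(1-c/\Lambda_i)^{-1}$ for $0\le c<\Lambda_i$.*

Part (b) is the confidence bound. It averages $|g|^2$ over a Gaussian neighborhood of the pilot. Maximizing over a confidence box instead could lose a power of $n$ for each degree of $g$.

> **Algorithm 1: Allocation search**
>
> **Input:** function $f$, budget $B\ge n$.
>
> Set $\ell=\ln(41n)$, $\gamma=1/\ell$, $R=\lceil2\ell^2\rceil$ and $\mathcal A_m=\{\lambda:\lambda\ge B/n,\ |\lambda|\le mB\}$.
>
> 1. Draw a pilot $\tilde\mu$ at precision $B/n$. Let $\kappa$ minimize $V(2\kappa;\tilde\mu)$ over $\mathcal A_2$, and set $\lambda^{(0)}=4\kappa$.
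> 2. For $r=0,\dots,R-1$, writing $\lambda=\lambda^{(r)}$:
>    - Draw a pilot $\tilde\mu$ at precision $48\ell^2\lambda$.
>    - For $\alpha\ne0$, set $U_\alpha=e^{\gamma|\alpha|}N_{\partial^\alpha f}\big(\tfrac1{8\ell\lambda};\tilde\mu\big)$.
>    - Let $\lambda^{(r+1)}$ minimize $\bar V(\lambda')=\sum_{\alpha\ne0}U_\alpha/(\alpha!\,\lambda'^\alpha)$ over $\lambda'\in\mathcal A_{41}$ with $\lambda'\ge\lambda/e$.
> 3. Return $\lambda^{(R)}$.

Each step minimizes a lower semicontinuous convex function over a nonempty compact convex set. Ties are broken by a fixed measurable rule.

**Theorem 1.** *For every entire $f$, every $\mu\in\mathbb R^n$ and every $B\ge n$, Algorithm 1 makes $O(B\ell^4)$ pulls in $O(\ell^2)$ batches and returns an allocation $\lambda$ with*

$$|\lambda|\le41B,\qquad \mathbb E\,V(\lambda)\le2V^*(B).\tag{3}$$

*Consequently, if $V^*(B)$ is finite at some point, there is one adaptive estimator with $O(B\ell^4)$ pulls that is unbiased on $\mathbb R^n$ and has variance at most $V^*(B)$ at every $\mu$.*

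The proof is in Appendix B. Step 1 brings the variance within a factor $\exp(\mathrm{poly}(n))$ of the optimum, whatever $f$ is. Each later round does at least as well in expectation as moving a fraction $\gamma$ of the way to the oracle in logarithmic coordinates. This multiplies the logarithm of the excess variance by $1-\gamma$.

The main difficulty is that $\lambda^{(r+1)}$ is chosen from the pilot and could overfit it. Within the allowed region, however, a term of order $j$ can gain at most a factor $e^j$ in weight. Its confidence bound fails with probability at most $e^{-2j}$, which outweighs that gain.

For polynomials, the dependence on $n$ can be removed entirely.

**Theorem 2.** *If $f$ is a polynomial of degree $d\ge1$, there is a search that makes $O(d^3B)$ pulls in $d$ batches and returns $\lambda$ with $|\lambda|\le2(d+1)B$ and $\mathbb EV(\lambda)\le2V^*(B)$. The last assertion of Theorem 1 then holds with $O(d^3B)$ pulls.*

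### 4.1 Gain of adaptivity

The oracle's cost has a simple interpretation. Let $G_i(\kappa)=N_{\partial_if}(1/\kappa;\mu)^{1/2}$ be the root mean square of $\partial_if$ near $\mu$, at resolution $\kappa$. Define

$$S=\inf_\kappa\Big\{|\kappa|+\frac{\big(\sum_iG_i(\kappa)\big)^2}{\varepsilon^2}\Big\}.$$

**Proposition 1.** $T^*\le\max\{n,S\}\le3T^*$.

Thus the expression $\|\nabla f(\mu)\|_1^2/\varepsilon^2$ remains right at finite accuracy, once the gradient is blurred at the best affordable resolution.

Adaptivity can gain a factor of order $n$ even where the gradient vanishes. Take $n=2m$ and $f(x,y)=\sum_{j\le m}x_jy_j^2$ at $\mu=(e_k,0)$. Then

$$V(\lambda)=\frac2{\lambda_{y_k}^2}+\sum_j\frac2{\lambda_{x_j}\lambda_{y_j}^2},$$

so $T^*=O(n+\varepsilon^{-1}+n^{4/3}\varepsilon^{-2/3})$. For $\varepsilon\le n^{-4}$, Theorem 2 attains variance $\varepsilon^2$ with $O(1/\varepsilon)$ pulls, without knowing $k$. A static allocation that does this for every $k$ costs $\Omega(n/\varepsilon)$.

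## 5 Algorithmic Extensions

### 5.1 Fixed-confidence variant

Lemma 2(b) also certifies that an allocation is good enough. Set $M=41$ when using Algorithm 1, and $M=2(d+1)$ when using the search of Theorem 2.

> **Algorithm 2: Evaluation with a stopping rule**
>
> **Input:** $f$, $\varepsilon$, $\delta$. Set $p=\ln(10M/\delta)$.
>
> For $B=n,2n,4n,\dots$:
>
> 1. Run the search with budget $B$, and let $\lambda$ be three times its output.
> 2. Draw a pilot $\tilde\mu$ at precision $3p\lambda$.
> 3. If $V(\lambda/2;\tilde\mu)\le\varepsilon^2/(4e)$, draw $\lceil8p\rceil$ more pilots at precision $\lambda$ and return the median of $\operatorname{Re}f$ over them.

**Theorem 3.** *For every entire $f$ and every $\mu$, Algorithm 2 returns a value farther than $\varepsilon$ from $f(\mu)$ with probability at most $\delta$. Its expected number of pulls is*

$$O\big(T^*(\ell^4+\log(1/\delta))\big).$$

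*For polynomials of degree $d$, the search of Theorem 2 gives $O\big(T^*(d^3+d\log(1/\delta))\big)$.*

### 5.2 Unknown variances and other noise

Lemma 2 remains true for Gaussian noise of variance at most one. Suppose the variances $\sigma_i^2>0$ are unknown, and define $T^*_\sigma$ using $V(\lambda/\sigma^2)$.

With $O(\log(n/\delta))$ pulls per arm, sample variances give $\bar\sigma_i^2\in[\sigma_i^2,2\sigma_i^2]$ for all $i$ with probability $1-\delta$. Rescale arm $i$ by $1/\bar\sigma_i$. On that event, the rescaled problem has $T^*\le2T^*_\sigma$. So, conditionally on it, Theorem 3 holds against an oracle that knows both $\mu$ and $\sigma$.

The reliability of a system of independent components is multilinear in the component means, with degree up to $n$. For such functions Gaussian noise is unnecessary.

**Proposition 2.** *Suppose $f$ is multilinear and the noise is independent, centered and 1-sub-Gaussian. Redefine a pilot at precision $\Lambda$ as the vector of averages of $11\lceil\Lambda_i\rceil$ pulls. Then the upper bounds of Theorems 1–3 hold unchanged.*

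Here the plug-in estimator with static allocation $T$ has variance $V(T/\sigma^2)$. When all $\sigma_i^2\ge c$, we therefore match its best allocation at a further factor $1/c$.

### 5.3 Lower bound

For polynomials, $T^*$ also limits algorithms that are adaptive and biased. Call an algorithm *correct* if, at every $x\in\mathbb R^n$, it stops and has error at most $\varepsilon$ with probability at least $1-\delta$. Let $\tau$ be its number of pulls.

**Theorem 4.** *Let $f$ have degree $d\ge1$, let $\delta\le1/4$, and suppose $T^*>n$ at $\mu$. Fix a correct algorithm and any allocation $\kappa$ with $|\kappa|\le T^*/(18d^2)$. Then for some $\theta\in[0,1]$,*

$$\mathbb E_{x\sim\mathcal N(\mu,\ \theta^2\operatorname{diag}(1/\kappa))}\ \mathbb E_x\tau\ \ge\ \frac{T^*}{30d^2}\ln\frac1{2.4\delta}.$$

For example, take $\lambda^*$ with $V(\lambda^*)\le\varepsilon^2$ and $|\lambda^*|\le2T^*$, and let $\kappa=\lambda^*/(36d^2)$. Each coordinate is then perturbed by only $O(d)$ of the oracle's own standard errors.

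If $f$ is quadratic or multilinear, these perturbed instances are not much harder than $\mu$. All its derivatives are multilinear, so $\mathbb EV(\lambda^*;x)\le V(\lambda^*/(37d^2))\le(37d^2)^d\varepsilon^2$. Moreover, the oracle's cost at $x$ is at most $2T^*(1+V(\lambda^*;x)/\varepsilon^2)$. For fixed $d$, Algorithm 2 is therefore within a constant factor of every correct algorithm, on average over this neighborhood.

## 6 Examples

### 6.1 Smooth and quadratic functions

Suppose $\nabla f$ is $L$-Lipschitz, and write $g=\nabla f(\mu)$. Let $f_s$ be the convolution of $f$ with $\mathcal N(0,sI)$, where $s=\varepsilon/(nL)$. Then $|f_s-f|\le\varepsilon/2$.

Take $T_i=\lceil1/s+|g_i|\|g\|_1/\varepsilon^2\rceil$. Add noise of variance $s-1/T_i$ to the sample means, and average $f$ over that noise. This estimator is unbiased for $f_s$. Its centered linear part and its Taylor remainder each have $L^2$ norm at most $\varepsilon$. So Theorem 3, applied to $f_s$ at accuracy $\varepsilon/2$, recovers (1) up to logarithmic factors and rounding.

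If $f$ is quadratic and its Hessian has rows $H_i$, Proposition 1 with constant $\kappa$ gives

$$T^*=O\Big(n+\frac{\|g\|_1^2}{\varepsilon^2}+\frac{\sqrt n\sum_i\|H_i\|_2}{\varepsilon}\Big).$$

For $\|\mu\|_2^2$, the last term is the $n^{3/2}/\varepsilon$ of Baharav et al. (2022). Theorem 2 attains $T^*$ up to an absolute constant for every quadratic.

### 6.2 Partition functions

Let $f(x)=\sum_{F\in\mathcal F}\exp(\sum_{i\in F}x_i)$, where each $F\subseteq[n]$ has at most $k$ elements. This includes softmax normalizers, permanents and spanning-tree sums, none of which has a Lipschitz gradient.

Draw $F,F'$ independently with probabilities proportional to their terms in $f(\mu)$, and let $q_i=\mathbb P(i\in F)$. By (2),

$$V(\lambda)=f(\mu)^2\Big(\mathbb E\exp\sum_{i\in F\cap F'}\frac1{\lambda_i}-1\Big).$$

For $\lambda_i=k+2kq_i/\eta^2$ the exponent is at most one, so $V(\lambda)\le2f(\mu)^2\sum_iq_i^2/\lambda_i\le\eta^2f(\mu)^2$. Theorem 1 thus gives an unbiased estimator with relative standard deviation at most $\eta$ at every $\mu\in\mathbb R^n$, using $O((nk+k^2/\eta^2)\ell^4)$ pulls.

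## 7 Conclusions and Future Work

For unbiased evaluation of any function of Gaussian means, not knowing the best static allocation costs at most a polylogarithmic factor. For polynomials of fixed degree it costs a constant.

Several questions remain. We have not shown that any growth with $n$ is necessary, and an absolute constant may suffice for all $f$. The lower bound is local and restricted to polynomials, so adaptive or biased methods may beat $T^*$ at individual points or for functions of high degree. Finally, our guarantees count pulls only. The convex programs involve Gaussian integrals of $|f|^2$, which can be expensive to compute.

## Appendix A. The variance formula and the pilot

### A.1 Proof of Lemma 1

Let $\phi$ be the estimator, let $\bar Y_i$ be the sample mean of arm $i$, and put $X_i=\sqrt{T_i}(\bar Y_i-\mu_i)$. Let $H_\alpha$ be the Hermite polynomials, normalized so that $\mathbb E_\mu H_\alpha(X)^2=\alpha!$.

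The likelihood ratio of $\mu+u$ to $\mu$ is $\sum_\alpha T^{\alpha/2}u^\alpha H_\alpha(X)/\alpha!$, with convergence in $L^2$. Unbiasedness therefore says that

$$f(\mu+u)=\sum_\alpha\frac{T^{\alpha/2}u^\alpha}{\alpha!}\,\mathbb E_\mu[\phi H_\alpha(X)].$$

Since $|\mathbb E_\mu\phi H_\alpha|\le\|\phi\|_2\sqrt{\alpha!}$, the series converges on $\mathbb C^n$, and $\partial^\alpha f(\mu)=T^{\alpha/2}\mathbb E_\mu\phi H_\alpha$. Bessel's inequality gives $\operatorname{Var}_\mu\phi\ge V(T)$. The unbiased estimator $\sum_\alpha\partial^\alpha f(\mu)T^{-\alpha/2}H_\alpha(X)/\alpha!$ attains equality. ∎

### A.2 Elementary properties

**Lemma 3.** *Let $x,y\in\mathbb C^n$, and let $\lambda,\nu$ be allocations.*

*(a) $V(\cdot;x)$ is nonincreasing, and $V(c\lambda;x)\le V(\lambda;x)/c$ for $c\ge1$.*

*(b) $V(\lambda^{1-\gamma}\nu^\gamma;x)\le V(\lambda;x)^{1-\gamma}V(\nu;x)^\gamma$ for $0<\gamma<1$.*

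*(c) For $v>0$ and $w\ge0$, $\ \sum_{\alpha\ne0}\frac{v^\alpha}{\alpha!}N_{\partial^\alpha f}(w;x)\le V\big(\frac1{v+w};x\big)$.*

*(d) $V(2\lambda;y)\le V(\lambda;x)\exp\big(2\sum_i\lambda_i|x_i-y_i|^2\big)$.*

*Proof.* Part (a) holds termwise, and (b) is Hölder's inequality. By (2) and the binomial theorem, the left side of (c) equals

$$\sum_\beta\frac{(v+w)^\beta-w^\beta}{\beta!}|\partial^\beta f(x)|^2,$$

which proves (c).

For (d), apply Cauchy–Schwarz to the Taylor series of $\partial^\alpha f$ at $x$:

$$|\partial^\alpha f(y)|^2\le N_{\partial^\alpha f}(w;x)\exp\sum_i\frac{|x_i-y_i|^2}{w_i}.$$

Multiply by $v^\alpha/\alpha!$, sum over $\alpha\ne0$, and use (c) with $v=w=1/(2\lambda)$. ∎

### A.3 Proof of Lemma 2

Write $\tilde\mu=\mu+Z_t$ with $t\le1/\Lambda$. Variances of independent Gaussians add, so $\mathbb EN_g(s;\tilde\mu)=N_g(s+t;\mu)$. By (2), $N_g$ is nondecreasing in its first argument. Unbiasedness is the mean value property on tori. This proves (a). Part (c) holds because $|Z_{t,i}|^2$ is exponential with mean $t_i$.

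For (b), we use the following theorem of Borell (1982). Let $X,X'$ be independent standard Gaussian vectors and let $h\ge0$ be measurable. Put $P_\rho h(x)=\mathbb Eh(\rho x+\sqrt{1-\rho^2}X')$ and $\|h\|_q=(\mathbb Eh(X)^q)^{1/q}$. Then

$$\|P_\rho h\|_q\ge\|h\|_r\qquad\text{whenever }q<r<1\text{ and }0\le\rho^2\le\frac{1-r}{1-q}.$$

Assume first that $g$ has finitely many components and $g(\mu)\ne0$. By monotonicity we may take $s=3pt$. Identify $\mathbb C^n$ with $\mathbb R^{2n}$, and set

$$h(x)=\big|g\big(\mu+\sqrt{(s+t)/2}\;x\big)\big|^2,\qquad\rho^2=\frac1{1+3p}\le\frac{1/2}{1+p}.$$

Then $P_\rho h(X)$ has the law of $N_g(s;\tilde\mu)$. The mean value property gives $\|h\|_{1/2}=(\mathbb E|g(\mu+Z_{s+t})|)^2\ge|g(\mu)|^2$. Borell's theorem with $q=-p$ and $r=1/2$ now yields

$$\mathbb E\,N_g(s;\tilde\mu)^{-p}\le|g(\mu)|^{-2p}.\tag{4}$$

Markov's inequality gives (b). The case $g(\mu)=0$ is trivial. For an infinite sequence, the event in (b) implies the corresponding event for all sufficiently long truncations, so Fatou's lemma applies. ∎

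### A.4 Proof of Proposition 1

By (2),

$$\sum_i\frac{G_i(\lambda)^2}{\lambda_i}=\sum_\alpha|\alpha|\,\frac{|\partial^\alpha f(\mu)|^2}{\alpha!\,\lambda^\alpha}\ge V(\lambda).\tag{5}$$

Given $\kappa$ with all $G_i(\kappa)$ finite, take $\lambda_i=\kappa_i+G_i(\kappa)\sum_jG_j(\kappa)/\varepsilon^2$. Since $G_i(\lambda)\le G_i(\kappa)$, (5) gives $V(\lambda)\le\varepsilon^2$. Thus $T^*\le\max\{n,S\}$.

Conversely, suppose $V(\lambda)\le\varepsilon^2$ and take $\kappa=2\lambda$. Since $j2^{-j}\le1/2$ for all integers $j\ge1$, the identity in (5) gives $\sum_iG_i(\kappa)^2/\kappa_i\le\varepsilon^2/2$. By Cauchy–Schwarz, $(\sum_iG_i(\kappa))^2\le|\lambda|\varepsilon^2$. Hence $S\le3|\lambda|$. ∎

## Appendix B. Proofs for Algorithm 1

**Proof sketch.** We compare with a fixed allocation $\nu$. Lemma 4 shows that one round contracts the excess variance, and Lemma 5 bounds the initial excess. Iterating gives (3).

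Assume $f$ is nonconstant. Fix any $\lambda^*$ with $|\lambda^*|\le B$ and $V(\lambda^*)<\infty$; if none exists, (3) is trivial. Put $\nu=\lambda^*+B/n$. Then $\nu\in\mathcal A_2$ and $0<V(\nu)\le V(\lambda^*)$. Note that $\gamma<1/3$.

### B.1 One round

**Lemma 4.** *Conditionally on $\lambda^{(r)}=\lambda\in\mathcal A_{41}$,*
$$\mathbb EV(\lambda^{(r+1)})\le V(\lambda)^{1-\gamma}V(\nu)^\gamma.$$

*Proof.* Let $\lambda^\circ=\lambda^{1-\gamma}\nu^\gamma$. Each ratio $\nu_i/\lambda_i$ lies in $[1/(41n),2n]$, so

$$\lambda/e\le\lambda^\circ\le e\lambda.\tag{6}$$

Also $\lambda^\circ\ge B/n$. By Hölder's inequality and $2e^3<41$,

$$|e^{3\gamma}\lambda^\circ|\le e^{3\gamma}(41B)^{1-\gamma}(2B)^\gamma\le41B.$$

Hence $e^{3\gamma}\lambda^\circ$ is feasible in this round.

Write $c_\alpha=|\partial^\alpha f(\mu)|^2$, so that $c_\alpha\le U_\alpha+(c_\alpha-U_\alpha)_+$. The new allocation minimizes $\bar V$ and is at least $\lambda/e$. Therefore

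$$V(\lambda^{(r+1)})\le\bar V(e^{3\gamma}\lambda^\circ)+\sum_{\alpha\ne0}\frac{e^{|\alpha|}(c_\alpha-U_\alpha)_+}{\alpha!\,\lambda^\alpha}.\tag{7}$$

The right side no longer involves the selected allocation, so we can take expectations termwise.

*First term.* Let $v=e^{-2\gamma}/\lambda^\circ$ and $w=\frac1{8\ell\lambda}+\frac1{48\ell^2\lambda}$. Lemmas 2(a) and 3(c) give

$$\mathbb E\bar V(e^{3\gamma}\lambda^\circ)\le V\Big(\frac1{v+w}\Big).$$

By (6), $w\le\gamma/(6\lambda)\le\gamma/(2\lambda^\circ)$. Since $e^{-2\gamma}\le1-\gamma$, we have $v+w\le(1-\gamma/2)/\lambda^\circ$. By Lemma 3(a), the first term has expectation at most $(1-\gamma/2)V(\lambda^\circ)$.

*Second term.* Lemma 2(b) applies with $p=2\ell$, because $3p/(48\ell^2\lambda)=1/(8\ell\lambda)$. For $u\in(0,1)$ it gives

$$\mathbb P(U_\alpha<uc_\alpha)\le u^pe^{-p\gamma|\alpha|}=u^pe^{-2|\alpha|}.$$

Integrating over $u$ gives $\mathbb E(c_\alpha-U_\alpha)_+\le c_\alpha e^{-2|\alpha|}/(p+1)$. The second term thus has expectation at most $V(e\lambda)/(2\ell+1)$. By (6), this is at most $(\gamma/2)V(\lambda^\circ)$.

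Adding the two bounds gives $\mathbb EV(\lambda^{(r+1)})\le V(\lambda^\circ)$. Lemma 3(b) finishes the proof. ∎

### B.2 Initialization

**Lemma 5.** *For $0<a\le(41n)^{-2}$, $\ \mathbb E\big[(V(\lambda^{(0)})/V(\nu))^a\big]\le2$.*

*Proof.* Let $D=\sum_i|\tilde\mu_i-\mu_i|^2$ for the first pilot. All coordinates of $\kappa$ and $\nu$ are at most $2B$. Use Lemma 3(d), then the minimality of $\kappa$, then Lemma 3(d) again:

$$V(4\kappa;\mu)\le e^{8BD}V(2\kappa;\tilde\mu)\le e^{8BD}V(2\nu;\tilde\mu)\le e^{12BD}V(\nu;\mu).$$

By Lemma 2(c), $\mathbb Ee^{12aBD}\le(1-12an)^{-n}\le(1-12an^2)^{-1}\le2$. ∎

### B.3 Proof of Theorem 1

Every iterate lies in $\mathcal A_{41}$. There are $R+1$ pilots, each costing $O(\ell^2B)$, which gives the bounds on pulls and batches.

Let $X_r=V(\lambda^{(r)})/V(\nu)$. For $0<b\le1$, Lemma 4 and Jensen's inequality give $\mathbb EX_{r+1}^b\le\mathbb EX_r^{b(1-\gamma)}$. Since $(1-\gamma)^R\le e^{-2\ell}=(41n)^{-2}$, Lemma 5 yields

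$$\mathbb EX_R\le\mathbb EX_0^{(1-\gamma)^R}\le2.$$

Taking the infimum over $\lambda^*$ proves (3).

For the last assertion, run the search with budget $2B$ and call its output $\lambda$. Draw a pilot $\tilde\mu$ at precision $\lambda$ and return $\operatorname{Re}f(\tilde\mu)$.

If $V^*(B)$ is finite at one point, Lemma 3(d) makes $V^*(2B)$ finite at every point. So $V(\lambda)<\infty$ almost surely at every $\mu$. By Lemma 2(a) with $s=0$ and $g=f-f(\mu)$, the output is conditionally unbiased with conditional variance at most $V(\lambda)$. Its variance is therefore at most $2V^*(2B)\le V^*(B)$. ∎

### B.4 Proof of Theorem 2

Let $W_j(\lambda;x)$ be the part of $V(\lambda;x)$ with $|\alpha|=j$, and omit $x$ when it equals $\mu$. Start from $\lambda^{[d+1]}=B/n$. For $j=d,\dots,1$, draw a pilot $\tilde\mu$ at precision $17d\,\lambda^{[j+1]}$. Let $\lambda^{[j]}$ minimize $W_j(\lambda;\tilde\mu)$ subject to $\lambda\ge\lambda^{[j+1]}$ and $|\lambda|\le|\lambda^{[j+1]}|+B$. Return $2\lambda^{[1]}$. The claimed bounds on cost and batches are immediate.

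For the pilot of step $j$, put

$$D_j=\sum_{|\alpha|=j}\frac{|\partial^\alpha f(\tilde\mu)-\partial^\alpha f(\mu)|^2}{\alpha!\,(\lambda^{[j+1]})^\alpha}.$$

The triangle inequality gives $|W_j(\lambda;\tilde\mu)^{1/2}-W_j(\lambda)^{1/2}|\le D_j^{1/2}$ for all $\lambda\ge\lambda^{[j+1]}$. Comparing with the feasible point $\lambda^{[j+1]}+\lambda^*$, we obtain

$$W_j(\lambda^{[j]})\le2W_j(\lambda^*)+8D_j.$$

Lemma 2(a) and Vandermonde's identity $\sum_{\alpha\le\beta,\,|\alpha|=j}\binom\beta\alpha=\binom{|\beta|}j$ give

$$\mathbb ED_j\le\sum_{k>j}\binom kj(17d)^{-(k-j)}\,\mathbb EW_k(\lambda^{[j+1]}).$$

For $k>j$ we have $W_k(\lambda^{[j+1]})\le W_k(\lambda^{[k]})$. For each $k\le d$,

$$\sum_{j<k}\binom kj(17d)^{-(k-j)}\le e^{1/17}-1<\frac1{16}.$$

The finite number $\omega=\sum_j\mathbb EW_j(\lambda^{[j]})$ therefore satisfies $\omega\le2V(\lambda^*)+\omega/2$. Hence $\mathbb EV(2\lambda^{[1]})\le\omega/2\le2V(\lambda^*)$. The estimator is then built as in B.3. ∎

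## Appendix C. Proofs for Algorithm 2

**Proof sketch.** Once $B$ exceeds a constant multiple of $T^*$, each epoch stops with probability at least $3/4$. Far below $T^*$, the stopping probabilities are geometrically small. So only a few epochs contribute to the error probability.

### C.1 Bounding the sample complexity

Lemmas 2(a) and 3(c), followed by the guarantee of the search, give

$$\mathbb EV(\lambda/2;\tilde\mu)\le\mathbb EV(\lambda/3)\le2V^*(B).$$

For $B>T^*$, Lemma 3(a) gives $V^*(B)\le\varepsilon^2T^*/B$. By Markov's inequality, an epoch with $B\ge90T^*$ fails to stop with probability at most $8e/90<1/4$.

Epochs are independent, and their costs are bounded by a fixed multiple of the doubling budget. An epoch costs $O(MpB)$ pulls in addition to the search. Summing the geometric series gives both bounds in Theorem 3.

### C.2 The algorithm terminates correctly

Condition on $\lambda$. Apply Lemma 2(b) to $g=(\partial^\alpha f/\sqrt{\alpha!\lambda^\alpha})_{\alpha\ne0}$ with $s=1/\lambda$. By Lemma 3(c),

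$$\mathbb P\big(V(\lambda)>A\,V(\lambda/2;\tilde\mu)\big)\le A^{-p}.\tag{8}$$

If $V(\lambda)>\varepsilon^2/4$, then (8) with $A=e$ shows that the epoch stops with probability at most $e^{-p}$. Otherwise each final pilot has error at most $\varepsilon$ with probability at least $3/4$. Hoeffding's inequality then bounds the failure probability of the median by $e^{-p}$. In either case, an epoch that is reached produces a wrong answer with probability at most $e^{-p}$.

If $T^*=\infty$, then $V(\lambda)=\infty$ for every $\lambda$, and (8) shows that the algorithm almost surely never answers. Otherwise, divide the epochs into three groups.

- **Epochs with $3MB<T^*$.** Here $|\lambda|\le3MB$. This forces $V(\lambda)\ge\varepsilon^2T^*/(3MB)$, since otherwise a multiple of $\lambda$ would have variance at most $\varepsilon^2$ and cost less than $T^*$. By (8), the stopping probability is at most $e^{-p}\cdot3MB/T^*$. These probabilities sum to at most $2e^{-p}$.
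- **Epochs with $T^*/(3M)\le B<90T^*$.** There are at most $\lceil\log_2(270M)\rceil$ of these.
- **Epochs with $B\ge90T^*$.** By C.1, the expected number reached is at most $4/3$.

Since $M\ge4$, the total error probability is at most

$$\big(2+\lceil\log_2(270M)\rceil+\tfrac43\big)e^{-p}\le10Me^{-p}=\delta.\qquad∎$$

## Appendix D. Proof of Proposition 2

It suffices to prove Lemma 2 for real multilinear $g$ and the redefined pilot. Write $\xi=\tilde\mu-\mu$. Its coordinates are independent, centered and sub-Gaussian, with variance proxies at most $1/(11\Lambda_i)$.

Multilinear monomials in $\xi$ are orthogonal, which gives (a). Part (c) follows from the standard bound $\mathbb Ee^{cy^2}\le(1-2cu)^{-1/2}$ for $y$ with variance proxy $u$.

For (b), we first prove a scalar inequality. If $z>0$, $p\ge1$, and $y$ is centered with variance proxy $u=z/(32p)$, then

$$\mathbb E\big((1+y)^2+z\big)^{-p}\le1.\tag{9}$$

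This is trivial for $z\ge1$, so let $z<1$ and put $q=2p/(1+z)$.

On $\{y\ge-1/2\}$, weighted AM–GM gives $(1+y)^2+z\ge(1+z)(1+y)^{2/(1+z)}$. Also $\ln(1+y)\ge y-y^2$ there. By Cauchy–Schwarz, this event contributes at most

$$(1+z)^{-p}\,\mathbb Ee^{-qy+qy^2}\le e^{-pz/2}e^{q^2u}(1-4qu)^{-1/4}\le e^{-pz/2+8p^2u}=e^{-pz/4}\le1-\frac z5.$$

The event $\{y<-1/2\}$ has probability at most $e^{-4p/z}$. It contributes at most $(z^{-1}e^{-4/z})^p\le z/8$. This proves (9).

Now assume $g(\mu)\ne0$. Let $\Psi_k$ be $N_g$ with center $\tilde\mu_i$ and scale $s_i$ in coordinates $i\le k$, and with center $\mu_i$ and scale $0$ in the others. By multilinearity there are vectors $a,b$, determined by $\xi_1,\dots,\xi_{k-1}$, such that

$$\Psi_{k-1}=\|a\|^2,\qquad\Psi_k=\|a+\xi_kb\|^2+s_k\|b\|^2.$$

Inductively $a\ne0$. With $\beta=\langle a,b\rangle/\|a\|^2$, we get $\Psi_k/\Psi_{k-1}\ge(1+\beta\xi_k)^2+s_k\beta^2$.

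The variance proxy of $\xi_k$ is at most $s_k/(33p)$. So (9) gives $\mathbb E\Psi_k^{-p}\le\mathbb E\Psi_{k-1}^{-p}$, the case $\beta=0$ being trivial. Iterating proves (4), and hence (b). ∎

## Appendix E. Lower bound

We use three published facts.

- **V. Markov's inequality** (Rivlin, 1990). A real polynomial $P$ of degree at most $d$ satisfies $|P^{(j)}(0)|\le d^j\max_{[-1,1]}|P|$. By Hahn–Banach, the same holds for polynomials with values in a normed space.
- **Gaussian hypercontractivity** (Janson, 1997). A polynomial $Q$ of degree $j$ in Gaussian variables satisfies $\|Q\|_4\le3^{j/2}\|Q\|_2$. Hölder's inequality then gives $\|Q\|_2\le3^j\|Q\|_1$.
- **Change of measure** (Kaufmann et al., 2016, Lemma 1). If $|f(x')-f(x)|>2\varepsilon$, a correct algorithm satisfies $\frac12\|x'-x\|_\infty^2\,\mathbb E_x\tau\ge\ln\frac1{2.4\delta}$.

*Proof of Theorem 4.* We first bound the cost at a single point $x$ with $\nabla f(x)\ne0$. The polynomial

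$$P(h)=f\big(x+h\operatorname{sign}\nabla f(x)\big)-f(x)$$

has $P'(0)=\|\nabla f(x)\|_1$. For every $r>2d\varepsilon/\|\nabla f(x)\|_1$, V. Markov's inequality provides $|h|\le r$ with $|P(h)|>2\varepsilon$. Change of measure therefore gives, at every $x$,

$$\mathbb E_x\tau\ge\frac{\|\nabla f(x)\|_1^2}{2d^2\varepsilon^2}\ln\frac1{2.4\delta}.\tag{10}$$

It remains to show that the gradient is large on average near $\mu$. Let $X\sim\mathcal N(0,\operatorname{diag}(1/\kappa))$ and

$$G=\max_{\theta\in[0,1]}\mathbb E\|\nabla f(\mu+\theta X)\|_1.$$

By symmetry, the maximum over $[-1,1]$ is the same. Let $g_{ij}$ be the homogeneous part of degree $j$ of $u\mapsto\partial_if(\mu+u)$. Apply V. Markov's inequality to $\theta\mapsto\nabla f(\mu+\theta X)$ in the norm $\mathbb E\|\cdot\|_1$. It gives

$$\sum_i\mathbb E|g_{ij}(X)|\le\frac{Gd^j}{j!}.$$

The projection of $g_{ij}(X)$ onto the Hermite polynomials of degree $j$ has squared norm $N_{g_{ij}}(1/\kappa;0)$. Hence $N_{g_{ij}}(1/\kappa;0)^{1/2}\le3^j\,\mathbb E|g_{ij}(X)|$. By homogeneity and the triangle inequality,

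$$\sum_iG_i(9d^2\kappa)\le\sum_j(3d)^{-j}\,3^j\,\frac{Gd^j}{j!}\le eG.$$

Since $T^*>n$, Proposition 1 gives $T^*\le9d^2|\kappa|+e^2G^2/\varepsilon^2$. The first term is at most $T^*/2$, so $G^2/\varepsilon^2\ge T^*/(2e^2)$.

Finally, average (10) over $x=\mu+\theta X$ at the maximizing $\theta$. Jensen's inequality and $4e^2<30$ give the theorem. ∎
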